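# Compass-Free Target Seeking with Unknown-Pose Short-Range Relays Takes Time $D(\log D)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay of unknown pose reports a hidden target at range $D$, but it can observe the seeking vehicle only at bounded range. The vehicle has no compass and no global position. It may drop any number of further unknown-pose relays and revisit them. We determine, up to the exponent of a logarithm, how long it needs to approach the target. The model is planar, the motion errors are small with a fixed smooth law, and detection fades smoothly with range. Relays do not measure one another, and every move or packet takes one time slot. We prove that no policy sustains a positive speed: the expected distance reached in $T$ slots is at most $T/(\log T)^c$ for large $T$, where $c>0$ is an absolute constant. Conversely, for every $\gamma>1/2$, a hierarchy of self-calibrating triangles brings the vehicle within $D^\gamma$ of the target in $D(\log D)^{O(1)}$ slots, with probability tending to one. Both results hold in the nonlinear range-bearing model.

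## I. Introduction

Two views of a moving vehicle calibrate an unknown-pose range-bearing relay [1]. Bagla [2] showed how to acquire such views in closed loop. In his linearized analysis, the yaw variance is the packet variance divided by the spread of the vehicle's positions. That work assumes a globally referenced trajectory. Its anchor-free successor [3] removes this assumption and suppresses drift by continually remeasuring the vehicle from the relay.

Neither resource is available when a vehicle without a global reference must leave the relay's range to reach the target. The vehicle then has to carry the relay's frame along. It can drop new relays and calibrate each against earlier ones, but every handoff has bounded spread and adds a yaw error. This paper asks whether some pattern of handoffs and loop closures carries the frame at a bounded cost per unit distance.

No such pattern exists, although a polylogarithmic cost per unit distance suffices. Let $T^\star(D)$ be the least time in which some policy ends within $D/2$ of a target at range $D$ with probability at least $1/2$, whatever the target direction and relay yaws. In the model of Section II, for large $D$,
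$$
D(\log D)^{c}\le T^\star(D)\le D(\log D)^{K},\qquad 0<c\le K<\infty. \tag{1}
$$

Without landmarks, heading drift is known to prevent sustained straight travel [4], and the error of open chains of relative poses is well understood [5]. Error scaling for networks with loops is known when all measurements share a common orientation [6]. Active SLAM chooses loop closures by information criteria [7] or by stochastic control [8]. To our knowledge, these theories give neither inequality in (1). Linearization obscures the lower bound. To first order, bending does not change the length of a straight chain, so one large triangle of chains appears rigid at linear cost.

Our lower bound follows the symmetry method of Mermin and Wagner [9]. It uses configuration-dependent deformations, as in [10], built from the pivot moves of polymer simulation [11]. It also uses the covariance identity for divergences from Malliavin calculus [12] and the relation between excess length and flatness familiar from [13]. The conclusion resembles the sub-ballisticity of self-avoiding walk [14], but here a controller designs the structure adaptively and may brace it. Our upper bound adapts the hierarchical space frames of Farr and Mao [15] and removes bias by randomly truncated Taylor series [16].

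The contributions are:

1. a speed limit $(\log T)^{-c}$ for every policy in the model, with unrestricted memory, computation and supply of relays (Theorem 1);
2. a policy that builds its own calibration network and ends within $D^\gamma$ of the target, for any fixed $\gamma>1/2$, in $D(\log D)^{O(1)}$ slots with probability tending to one (Theorem 2).

## II. Measurement Model and Identifiability Recap

Identify the plane with $\mathbb C$, and write $\mathbb D(x,r)$ for a closed disc. The vehicle has position $q$ and heading $\phi$, and observes neither. A relay with position $x$ and yaw $\psi$ sees it at the local vector $y=e^{-\mathrm i\psi}(q-x)$. There are three actions.

**Move.** A body-frame command $u$ with $|u|\le1$ takes one slot and gives
$$
q^+=q+e^{\mathrm i\phi}(u+\xi),\qquad \phi^+=\phi+\xi'.
$$
The error $(\xi,\xi')$ has a fixed smooth density on $\mathbb C\times\mathbb R$, supported in $|\xi|,|\xi'|\le1/100$.

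**Drop.** In one slot, the vehicle leaves a new relay at $q$. Its yaw is $\phi$ plus an unknown constant, which may differ between relays.

**Scan.** The vehicle stands still. Each relay detects it with probability $p_{\rm d}(|y|)$. A detecting relay sends its identity and the packet
$$
\tilde r=|y|+N(0,\sigma_r^2),\qquad \tilde\vartheta=\arg y+N(0,\sigma_\theta^2)\pmod{2\pi},
$$
where $\sigma_r,\sigma_\theta>0$. A scan takes one slot plus one slot per packet. We assume that $\sqrt{p_{\rm d}}$ is smooth, that $p_{\rm d}=1$ on $[1/100,10]$, and that $p_{\rm d}$ vanishes near $0$ and beyond some finite $r_{\max}$.

All errors and detections are drawn independently, and their laws are known. Initially there is a single *home relay*, at the vehicle's position and with unknown yaw. Its packets also carry a range-bearing reading of the target, with the same noise. Nothing else senses the target, and there are no other landmarks or measurements. A policy chooses each action, or stops, using past packets and a random seed. It may know $D$ and the deadline $T$.

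**Fact 1 (Two-view recovery [1]).** Suppose one relay sees two distinct vehicle positions at $y_1,y_2$ and another sees them at $y_1',y_2'$. The pose of the second relay in the frame of the first is
$$
\psi=\arg(y_2-y_1)-\arg(y_2'-y_1'),\qquad x=y_1-e^{\mathrm i\psi}y_1'.
$$

## III. Quantitative Obstruction to Constant Speed

We measure the length of the trajectory at successively coarser resolutions. If it barely decreases over a wide range of resolutions, most of the trajectory is a thin, straight, isolated strand. The packets carry only bounded information about the bending of such a strand, so it cannot be straight that often. A fixed fraction of the length is therefore lost in each of order $\log\log T$ ranges.

Fix a policy and the yaw offsets. The *stations* $(q_j,\phi_j)$ are the initial pose and the poses after each move. Each action is located at the station where it ends, and the home relay counts as a drop at station $0$. We let a scan in progress at the deadline finish. There are then at most $T+1$ actions and $2T$ packets.

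Throughout this section, $T$ is large and $w$ is an integer with $w\ge\log^2T$ and $w^{401}\le\sqrt T$. Put
$$
h=100w,\qquad \ell=w^{20},\qquad W=w^{200}.
$$
Constants $c,C>0$ are absolute, while $C_*$ may depend on the noise and detection laws.

### A. Coarse Length

Let $\mathcal L(r)$ be the infimum of the length $|\Gamma|$ over connected polygonal sets $\Gamma$ at Hausdorff distance less than $r$ from the set of station positions. This function is nonincreasing. For $r\ge1$,
$$
\max_j|q_j-q_0|-2r\le\mathcal L(r)\le2T. \tag{2}
$$
Choose a tree $\Gamma$ admissible for $\mathcal L(w)$ with $|\Gamma|\le\mathcal L(w)+1$. Taking rational vertices makes the choice measurable. Put $\Delta=|\Gamma|-\mathcal L(w^{401})$.

We use the following maximal inequality [17, Thm. 2.19]. For finite Borel measures $\mu,\nu$ on the line or plane, consider the centers of balls on which $\nu>t\mu$. They form a set of $\mu$-measure at most $C\|\nu\|/t$, where $\|\nu\|$ is the total mass.

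**Lemma 1 (Small loss forces straight strands).** Let $0<\beta\le1/100$. Outside a subset of length at most
$$
B=C(\beta^{-2}\Delta+T/w+W),
$$
every $x\in\Gamma$ is *good*, in the following sense.

- **(G1)** $|\Gamma\cap\mathbb D(x,r)|\le4r$ for all $r\le100W$.
- **(G2)** There is a line through $x$ such that each station $z\in\mathbb D(x,40W)$ is within $10\beta|z-x|+2w$ of the line. Each point $z$ of the line in that disc is within the same distance of a station.
- **(G3)** Fewer than $w^2$ actions lie within $30h$ of $x$, and fewer than $wW$ lie within $10W$.

*Proof.* Take a maximal $W^2$-separated set $\mathcal P$ in the path metric of $\Gamma$, and let $\Gamma'$ be the subtree it spans. Cut $\Gamma'$ at $\mathcal P$ and at its branch points. This gives at most $C(T/W^2+1)$ arcs, each of length at most $2W^2$.

A connected polygonal set that contains $\mathcal P$ and stays within $2W^2$ of $\Gamma$ is admissible for $\mathcal L(w^{401})$. Its length is therefore at least $|\Gamma|-\Delta$. Applying this to the union of the chords of the arcs gives
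$$
|\Gamma\setminus\Gamma'|+\sum_A\bigl(|A|-\operatorname{chord}(A)\bigr)\le\Delta. \tag{3}
$$

Call a point of an arc *crowded* if it is within $100W$ of another arc. Let $t(A)$ be the greatest arclength from a crowded point of $A$ to the nearer end of $A$, or zero if there is none. When $t(A)>100W$, choose a maximizing point $x_A$ and a point $y_A$ on another arc within $100W$ of it.

Color the arcs red or blue at random, and select those red $A$ for which the arc chosen for $y_A$ is blue. For each selected arc in turn, add the segment $x_Ay_A$ as a new graph edge. This closes a cycle through one of the two parts into which $x_A$ divides $A$. Delete the interior of that part. The graph stays connected, retains $\mathcal P$, and becomes shorter by at least $t(A)-100W$. Each eligible arc is selected with probability $1/4$, so
$$
\sum_A(t(A)-100W)_+\le4\Delta.
$$
Discard $\Gamma\setminus\Gamma'$, the crowded points, and the points within arclength $100W$ of an end of their arc. Their total length is at most $9\Delta+C(T/W+W)$.

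On an arc with unit chord direction $u$ and unit tangent $\tau$, the function $1-\langle\tau,u\rangle$ integrates to $|A|-\operatorname{chord}(A)$. By (3) and the maximal inequality, we can discard further length $C\Delta/\beta^2$ so that each remaining $x$ has two properties:

- the mean of $1-\langle\tau,u\rangle$ on every subarc ending at $x$ is at most $\beta^2$;
- $|(\Gamma\setminus\Gamma')\cap\mathbb D(x,r)|\le\beta|\Gamma'\cap\mathbb D(x,r)|$ for all $r$.

By the first property, the point at signed arclength $t$ from $x$ is within $\sqrt2\beta|t|$ of $x+tu$. Since $x$ is not crowded, $|\Gamma'\cap\mathbb D(x,r)|\le3r$ for $r\le100W$. The second property now gives (G1). It also shows that a point of $\Gamma\setminus\Gamma'$ at distance $r\le50W$ from $x$ is joined to the arc by a path of length at most $6\beta r$. Together with the Hausdorff bound, this proves (G2).

Finally, the points satisfying (G1) in any disc of radius $r\le50W$ have total length at most $8r$. Summing over actions and applying Markov's inequality shows that (G3) fails on length at most $CT/w$ among these points. ∎

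### B. Hinges and Bending Motions

Apply to the entire run a rigid motion drawn from Haar measure, normalized as area times the uniform law on rotations. Write $\mathbb M$ for integration over both the run and this placement. The measure is infinite, but it lets us examine all locations by looking near the origin.

The *data* are the seed and the scan outcomes. They determine all actions. For fixed data, the density of the station poses is a product
$$
g=\prod_e g_e,
$$
with one factor for each move and one for each pair of a scan and an existing relay. Missed detections are included. The target readings contribute only a constant factor. Each $g_e$ is a smooth function of the relative pose of two stations, and is constant when they are more than $r_{\max}$ apart.

Let $s_e=|\nabla\log g_e|$, where the gradient is in the relative pose. Given the past of the run, including the true poses,
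$$
\mathbb E s_e^2\le C_*\ \text{ for a move},\qquad
\mathbb E s_e^2\le C_*\sqrt{p_{\rm d}(r)}\ \text{ for a relay at range }r. \tag{4}
$$
Indeed, a smooth nonnegative function $F$ satisfies $|\nabla F|^2\le C_*F$ on compact sets. Apply this to the motion density, to $\sqrt{p_{\rm d}}$, and to $1-\sqrt{p_{\rm d}}$. A delivered packet has bounded information because its range is bounded away from zero. The scores $\nabla\log g_e$ of one scan are conditionally independent and centered.

We regard a vector field $P$ on station poses as a differential operator, with the data held fixed. Set $\delta P=-\operatorname{div}(gP)/g$. For localized fields, integration by parts gives
$$
\mathbb M[PF]=\mathbb M[F\,\delta P]. \tag{5}
$$

Fix a smooth nondecreasing $H$ with $H=0$ on $(-\infty,1]$ and $H=1$ on $[2,\infty)$. Define the forbidden region
$$
\mathcal F=\{z:\ |\operatorname{Re}z|\le|z|/2,\ h\le|z|\le3W\}.
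$$
Choose $\Omega:\mathbb C\to[0,1]$ with $|\nabla\Omega(z)|\le C/|z|$ that vanishes on $\mathcal F$ and equals one outside $\{|\operatorname{Re}z|\le3|z|/4,\ h/2\le|z|\le4W\}$. Let $d_j$ and $d_j'$ be the distances from $q_j$ to its $w^2$-th and $wW$-th nearest actions. Put
$$
\omega_j=H\!\left(\frac{d_j}{10h}\right)H\!\left(\frac{d'_j}{3W}\right)\min_k\Omega(q_k-q_j).
$$
Station $j$ is a *hinge* if $\omega_j>0$. At distances between $h$ and $3W$ from a hinge, all stations lie in a left cone or a right cone.

To weight stations by coarse length, let $\kappa(z)=1-H(|z|/w)$ and
$$
\rho_j=\frac1w\int_{\mathbb C}\frac{\kappa(z-q_j)}{\max\{1,\sum_k\kappa(z-q_k)\}}\,dz.
$$
This weight depends only on stations within $4w$ of $q_j$, and is invariant under their rigid motions. The stations in a disc of radius $20h$ have total weight at most $Cw$. Those within $4w$ of any point of $\Gamma$ have total weight at least $w$.

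For an ordered pair of stations $\alpha=(a,b)$, define
$$
c_\alpha=\ell^{-2}\rho_a\rho_b\,\omega_a\omega_b\,\zeta(q_a)\,\zeta(q_b-10\ell),\qquad
\bar c_\alpha=\ell^{-2}\rho_a\rho_b\mathbf 1\{c_\alpha>0\},
$$
where $\zeta(z)=1-H(100|z|/\ell)$. Let $\mathcal A$ be the event that some $c_\alpha$ is positive. On $\mathcal A$, the tree passes within $\ell$ of the origin. Hence
$$
\mathbb M(\mathcal A)\le C\ell\bigl(\mathbb E\mathcal L(w)+\ell\bigr)\le C\ell T. \tag{6}
$$

Next set
$$
\chi(z)=H\!\left(\frac{|z|}h\right)H\!\left(\frac32+\frac{2\operatorname{Re}z}{|z|}\right),\quad
G(z)=\mathrm iz\chi(z),\quad
\Phi(z)=1-H\!\left(\frac{2|z-z_*|}W\right),
$$
with $\chi(0)=0$. The deterministic point $z_*\in\mathbb D(0,W/100)$ is chosen in Lemma 3. The field $P_\alpha$ moves every station according to
$$
\begin{aligned}
\dot q_k&=U_\alpha(q_k):=\Phi(q_k)\bigl[G(q_k-q_a)-G(q_k-q_b)\bigr],\\
\dot\phi_k&=\Phi(q_k)\bigl[\chi(q_k-q_a)-\chi(q_k-q_b)\bigr].
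\end{aligned} \tag{7}
$$
When $c_\alpha>0$, this motion fixes the strand to the left of $a$ and rotates the part between $a$ and $b$. It translates the part to the right of $b$ with velocity $v_\alpha=\mathrm i(q_b-q_a)$, and this translation fades out at distance $W$.

Our bending field is the weighted sum
$$
X=\sum_\alpha c_\alpha P_\alpha.
$$
Write $d(\alpha,\alpha')$ for the least distance between a station of $\alpha$ and a station of $\alpha'$. Derivatives of Lipschitz functions are understood almost everywhere. In particular, those of $c_\alpha$ vanish on $\{c_\alpha=0\}$.

**Lemma 2 (Weight bounds).** We have
$$
\sum_\alpha\bar c_\alpha\le C\mathbf 1_{\mathcal A},\qquad
\sum_{\alpha':\,d(\alpha,\alpha')\le20h}\bar c_{\alpha'}\le Cw/\ell. \tag{8}
$$
On $\{c_\alpha c_{\alpha'}>0\}$,
$$
|P_\alpha c_{\alpha'}|+\bigl|[P_\alpha,P_{\alpha'}]c_{\alpha'}\bigr|
\le C\bar c_{\alpha'}\bigl(1+w^4\mathbf 1\{d(\alpha,\alpha')\le10h\}\bigr). \tag{9}
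$$

*Proof.* Two hinges in $\mathbb D(0,11\ell)$ whose real parts differ by at most $h/2$ are within distance $h$. Otherwise one would lie in the other's forbidden region. The hinges in this disc therefore have total $\rho$-weight at most $C\ell$, and (8) follows.

Since $|DG|\le C$ and $|D^2G(z)|\le C/|z|$, the map $U_\alpha$ is $C$-Lipschitz and bounded by $C\ell$. The same holds for the position velocity of the commutator. Its terms, up to exchanging $\alpha$ and $\alpha'$, are
$$
\Phi(z)\,DG(z-q_j)\bigl(U_\alpha(z)-U_\alpha(q_j)\bigr),\qquad j\in\alpha',
$$
and $\langle\nabla\Phi,U_\alpha\rangle$ times the bracket in $U_{\alpha'}$. Under any such velocity, the factors $\omega_j$ and $\zeta$ have derivatives bounded by $C$.

It remains to treat $\rho_j$ for $j\in\alpha'$. Fewer than $w^2$ stations enter its definition. Thus $\rho_j\ge c/w$ and $|\dot\rho_j|\le Cw^3\le Cw^4\rho_j$. If $d(\alpha,\alpha')>10h$, both fields act rigidly on the stations within $5w$ of $q_j$. Their commutator then does too, so $\dot\rho_j=0$. ∎

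### C. The Information in a Bend

**Lemma 3 (Score decomposition).** For a suitable $z_*$, on $\{c_\alpha>0\}$ we have
$$
\delta P_\alpha=S_\alpha+\langle v_\alpha,Z\rangle,
$$
where the planar vector $Z$ does not depend on $\alpha$, and:

- **(a)** $P_\alpha S_{\alpha'}=0$ when $c_\alpha c_{\alpha'}>0$ and $d(\alpha,\alpha')>10h$;
- **(b)** $\mathbb M\sum_\alpha\bar c_\alpha S_\alpha^2\le C_*w^9\ell T$;
- **(c)** $\mathbb M[\mathbf 1_{\mathcal A}\,\ell^2|Z|^2]\le C_*w^2T/\ell$.

*Proof.* Call a factor *near* $j$ if both of its stations are within $3h$ of $q_j$. Let $S_\alpha=-\sum P_\alpha\log g_e$, summed over factors near $a$ or $b$.

Outside these neighborhoods, interacting stations in the moving region lie in the same cone of each hinge. They move rigidly together except where $\Phi$ varies. At every station in that region, each copy of $\chi$ in (7) is locally radial, so the associated twist has zero divergence. The hinge stations themselves have velocities $0$ and $\mathrm i(q_b-q_a)$, which also contribute no divergence.

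Where $\Phi$ varies, station $j$ has velocity $\varepsilon_j\Phi(q_j)v_\alpha$, with $\varepsilon_j=\mathbf 1\{\operatorname{Re}(q_j-z_*)>0\}$, and its heading is fixed. Write $e=(j,k)$, where $k$ is the new or scanning station. Translation invariance of $g_e$ gives the decomposition with
$$
-Z=\varepsilon_0\nabla\Phi(q_0)+\sum_{k\ge1}\varepsilon_{k-1}\nabla\Phi(q_k)
+\sum_{e=(j,k)}\varepsilon_j\bigl(\Phi(q_k)-\Phi(q_j)\bigr)\nabla_{q_k}\log g_e.
$$

(a) Near either station of $\alpha'$, the field $P_{\alpha'}$ is a rigid motion plus a radial twist of a locally fixed set of stations. The corresponding part of $S_{\alpha'}$ is therefore invariant under small rigid motions of that neighborhood. If $d(\alpha,\alpha')>10h$, then $P_\alpha$ moves the neighborhood rigidly.

(b) Under (7), relative poses of interacting stations change at rate at most $C_*$. At most $w^4$ factors are near a hinge, so
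$$
S_\alpha^2\le C_*w^4\sum_{e\text{ near }a\text{ or }b}s_e^2.
$$
Call $j$ *light* if fewer than $w^2$ actions lie within $10h$ of it. Hinges are light, and lightness does not depend on the placement. Each factor is near at most $w^2$ light stations. A scan with a factor near a light station has at most $w^2$ relays in range, a condition determined before the scan. By (4), the expected sum of $s_e^2$ over all moves and all such scans is at most $C_*w^2T$.

Summing $\bar c_\alpha$ over the other member of the pair leaves a weight at most $Cw/\ell$ per hinge. Placements that put a given station in $\mathbb D(0,11\ell)$ have measure $C\ell^2$. Multiplying these bounds proves (b).

(c) For a fixed placement, order the terms of $Z$ by action. They form a martingale. Scan terms are centered. The two terms of a move combine into
$$
\varepsilon_j\,g_e^{-1}\nabla_{q_k}\bigl[(\Phi(q_k)-\Phi(q_j))g_e\bigr],
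$$
which has conditional mean zero.

Stop this martingale at the $wW$-th action within $2W$ of $z_*$, and call the result $Z^\circ$. On $\mathcal A$ we have $Z=Z^\circ$. By (4), a move adds variance at most $C_*/W^2$. A scan adds at most
$$
\frac{C_*}{W^2}\sum_{\rm relays}\sqrt{p_{\rm d}}
\le\frac{C_*\sqrt{wW}}{W^2}\Bigl(1+\sum_{\rm relays}p_{\rm d}\Bigr).
$$
The last parenthesis is the expected duration of the scan. Each action contributes only for placements of measure $CW^2$. Therefore $\mathbb M|Z^\circ|^2\le C_*T\sqrt{wW}$.

Now average $\mathbb M[\mathbf 1_{\mathcal A}|Z^\circ|^2]$ over $z_*\in\mathbb D(0,W/100)$, and translate coordinates so that $z_*$ becomes the origin. The variable $Z^\circ$ no longer depends on $z_*$. If the translated event $\mathcal A$ occurs for some $z_*$, fewer than $wW$ stations lie in $\mathbb D(0,W)$. Moreover, $-z_*$ must be within $\ell$ of one of them. The event thus occurs for a fraction at most $Cw\ell^2/W$ of the choices. For some $z_*$,
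$$
\mathbb M[\mathbf 1_{\mathcal A}\ell^2|Z|^2]\le C_*\ell^4w^{3/2}W^{-1/2}T\le C_*w^2T/\ell.\qquad∎
$$

The bound on the information at one hinge is a power of $w$. Averaging over the many hinges of a strand removes this factor.

**Lemma 4 (Bounded bending information).**
$$
\mathbb M[(\delta X)^2]\le C\,\mathbb M(\mathcal A)+C_*w^{10}T.
$$

*Proof.* Since $\delta(cP)=c\,\delta P-Pc$, two applications of (5) give
$$
\mathbb M[\delta(cP)\,\delta(c'P')]
=\mathbb M\bigl[(Pc')(P'c)-c\,[P,P']c'+cc'\,P(\delta P')\bigr]. \tag{10}
$$
For fixed data, our integrands have compact support. The identity extends to Lipschitz weights by mollification. Zeros of the density are handled by adding a small constant to each factor on a neighborhood of that support. The limit is justified because $|\nabla g_e|^2/g_e$ is locally bounded.

Apply (10) to $c_\alpha P_\alpha$ and $c_{\alpha'}P_{\alpha'}$, and sum over both indices. By Lemma 2, the first two terms total at most $C(1+w^9/\ell)\mathbb M(\mathcal A)\le C\,\mathbb M(\mathcal A)$.

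For the third term, put $\eta=1-H(d(\alpha,\alpha')/(10h))$, so that $|P_\alpha\eta|\le C$. By Lemma 3(a), we may replace $P_\alpha S_{\alpha'}$ by $\eta P_\alpha S_{\alpha'}$. Another integration by parts turns the term into
$$
\mathbb M\bigl[S_{\alpha'}\,\delta(\eta c_\alpha c_{\alpha'}P_\alpha)\bigr]
+\mathbb M\bigl[\langle v_{\alpha'},Z\rangle\,\delta(c_\alpha c_{\alpha'}P_\alpha)\bigr]. \tag{11}
$$
Both divergences are bounded by $C\bar c_\alpha\bar c_{\alpha'}Y_\alpha$, where $Y_\alpha=|S_\alpha|+\ell|Z|+w^4$. The first vanishes when $d(\alpha,\alpha')>20h$. By Lemma 3 and (6),
$$
\mathcal E:=\mathbb M\sum_\alpha\bar c_\alpha Y_\alpha^2\le C_*w^9\ell T.
$$
Use (8) and $2|S_{\alpha'}|Y_\alpha\le Y_{\alpha'}^2+Y_\alpha^2$. The first terms of (11) then sum to at most $C(w/\ell)\mathcal E\le C_*w^{10}T$. By Cauchy–Schwarz and Lemma 3(c), the second terms sum to at most $C_*(\mathcal Ew^2T/\ell)^{1/2}\le C_*w^6T$. ∎

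### D. The Speed Limit

**Proposition 1 (Loss of length across scales).** There is an absolute $\epsilon_0>0$ such that, for large $T$, every policy and every admissible $w$ satisfy
$$
\mathbb E\mathcal L(w^{401})\le\max\bigl\{(1-\epsilon_0)\,\mathbb E\mathcal L(w),\ T/\log T\bigr\}.
$$

*Proof.* Let $\beta$ be a small absolute constant, $\epsilon_0=\beta^4$, and $\Lambda=\mathbb E\mathcal L(w)$. Suppose the inequality fails. Then $\Lambda>T/\log T$ and $\mathbb E\Delta\le\beta^4\Lambda+1$. For large $T$, Lemma 1, (6) and Lemma 4 give
$$
\mathbb EB\le C\beta^2\Lambda,\qquad
\mathbb M(\mathcal A)\le C\ell\Lambda,\qquad
\mathbb M[(\delta X)^2]\le C\ell\Lambda. \tag{12}
$$

*There are many hinge pairs.* Consider pairs of good points $x,x'$ with $\bigl||x-x'|-10\ell\bigr|\le\ell/1000$. For good $x$, the connected set $\Gamma$ crosses the corresponding annulus by (G2), so it has length at least $\ell/500$ there. For any $x'$, the good points within $11\ell$ have length at most $88\ell$ by (G1). The pairs therefore have product length at least
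$$
(|\Gamma|-B)\ell/500-88\ell B.
$$
Its expectation is at least $c\ell\Lambda$ if $\beta$ is small.

Let $a,b$ be stations within $4w$ of such $x,x'$. Consider placements that put $x$ within $\ell/1000$ of $0$ and the direction of $x'-x$ within $10^{-4}$ of the positive real axis. They have measure at least $c\ell^2$. Under them, both lines in (G2) are nearly horizontal, so (G2) and (G3) give $c_{(a,b)}=\ell^{-2}\rho_a\rho_b$.

Each good point has station weight at least $w$ within distance $4w$. Each station has good length at most $32w$ within that distance. Integrating over $(x,x')$ yields
$$
\mathbb M\sum_\alpha c_\alpha\ge c\ell\Lambda. \tag{13}
$$

*Most placements see a straight strand.* Let $\mathcal N$ be the part of $\mathcal A$ on which $\mathbb D(0,3\ell)$ contains no good point. On $\mathcal N$, either $|\Gamma|<\ell$ or this disc contains length at least $\ell$ of points that are not good. Integrating over placements gives
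$$
\mathbb M(\mathcal N)\le C\ell(\mathbb EB+\ell)\le C\beta^2\ell\Lambda. \tag{14}
$$

*A statistic detects the bend.* Let $r_1,r_2,r_3$ be the distances to the set of stations from the equally spaced collinear points
$$
(-40-\mathrm i)\ell,\qquad(-10-\mathrm i)\ell,\qquad(20-\mathrm i)\ell.
$$
Put $f=(r_1-2r_2+r_3)/\ell$. We always have $|f|\le C$ and $|P_\alpha f|\le C$.

On $\mathcal A\setminus\mathcal N$, property (G2) approximates the stations in $\mathbb D(0,100\ell)$ by a line, in both directions, to within $C\beta\ell$. This line passes within $\ell/50+C\beta\ell$ of both $0$ and $10\ell$, so the three points lie below it. Distance to a line is affine on either side of it. Hence $|f|\le C\beta$.

The stations nearest to the three points are within $C\sqrt\beta\,\ell$ of the feet of the perpendiculars. If $c_\alpha>0$, the field $P_\alpha$ fixes the first two. It moves the third with velocity $v_\alpha$, where $|v_\alpha-10\mathrm i\ell|\le\ell/25$. Thus $P_\alpha f\ge1$ for small $\beta$.

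Since $\delta X$ vanishes off $\mathcal A$, equations (5), (8) and (12)–(14) give
$$
(c-C\beta^2)\ell\Lambda\le\mathbb M[Xf]
\le\mathbb M[\mathbf 1_{\mathcal A}f^2]^{1/2}\,\mathbb M[(\delta X)^2]^{1/2}
\le C\beta\ell\Lambda.
$$
This is impossible for a sufficiently small absolute $\beta$. ∎

**Theorem 1 (No positive speed).** There is an absolute $c>0$ with the following property. In the model of Section II, for all $T$ beyond a threshold depending only on the noise and detection laws, every policy satisfies
$$
\mathbb E\max_j|q_j-q_0|\le\frac{T}{(\log T)^c},
$$
where the maximum is over the positions reached in $T$ slots. This holds even if the vehicle knows all yaw offsets and the target's position in the home frame.

*Proof.* Start at $w=\lceil\log^2T\rceil$, and replace $w$ by $w^{401}$ as long as the result is at most $\sqrt T$. For large $T$ there are at least $(\log\log T)/7$ steps. Proposition 1 and (2) bound the expectation by
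$$
2T(\log T)^{-\epsilon_0/7}+T/\log T+2\sqrt T.
$$
Take $c=\epsilon_0/8$. The offsets and the target were fixed throughout, so the policy may depend on them. ∎

## IV. Hierarchical Self-Calibration and Target Seeking

The policy builds a long, nearly straight trail as one side of a strip of triangles. Each side of each triangle is a shorter trail built in the same way. Measured lengths determine the angles, and planarity guarantees that trails meet.

Fix $0<\epsilon\le1/10$ and put $L=\lceil\log D\rceil$. In this section, constants may depend on $\epsilon$ and on the model.

### A. Local Navigation and Unbiased Probes

The converted packet $e^{\sigma_\theta^2/2}\tilde re^{\mathrm i\tilde\vartheta}$ is unbiased for $y$ and has Gaussian tails. Within range $10$ of a relay, $L^2$ scans locate the vehicle to within $1/100$, except with probability $Ce^{-cL^2}$. If a packet is missing, the estimate $y=0$ has this accuracy.

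Locating the vehicle before and after a unit move gives its heading to within $1/20$. From within distance $8$ of a relay, it can therefore get within $1/10$ of any prescribed local point of modulus at most $5$, in $O(L^2)$ actions. In particular, it can follow a *trail*: a sequence of relays, with consecutive distances at most $2$, whose approximate relative poses have been recorded.

A *probe* for a fixed quantity $x$, with error $\tau$, is a repeatable routine whose output satisfies
$$
\mathbb E[\hat x\mid\text{past}]=x,\qquad
\mathbb E[\,|\hat x-x|_\infty^2\mid\text{past}]\le\tau^2.
$$
The past includes the true poses. The coordinatewise median of $L^2$ calls is a *pilot*. It is within $2\tau$ of $x$, except with probability $Ce^{-cL^2}$.

We analyze the process in which each local navigation and each pilot, when performed, is conditioned to succeed. Their samples are never reused. Before a deadline polynomial in $D$, this process can be coupled to the real one with failure probability $o(1)$. Conditioning a pilot at most doubles its expected cost.

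Exact unbiasedness matters because a fixed bias per relay would accumulate linearly along a trail. The next lemma uses the method of [16].

**Lemma 5 (Unbiased evaluation).** Let $F$ be holomorphic on the polydisc of radius $\varrho$ about $x\in\mathbb R^n$, real on real arguments, with $|F-F(x)|\le M$. Suppose we have a probe for $x$ with error $\tau\le\varrho/100$ and a pilot $\tilde x$ within $2\tau$ of $x$. Then there is a probe $\hat F$ for $F(x)$ that makes two calls on average and satisfies
$$
\bigl\|\hat F-F(x)-DF(x)(\hat x_1-x)\bigr\|_2\le CM(\tau/\varrho)^2,
$$
where $\hat x_1$ is the output of the first call.

*Proof.* Let $F_k$ be the symmetric $k$-linear Taylor coefficient at $\tilde x$. Cauchy's estimate and polarization give $\|F_k\|\le M(6/\varrho)^k$. Independently draw $\nu\ge1$ with $\Pr(\nu\ge k)=2^{1-k}$, make $\nu$ calls, and return
$$
\hat F=F(\tilde x)+\sum_{k=1}^{\nu}2^{k-1}F_k(\hat x_1-\tilde x,\ldots,\hat x_k-\tilde x).
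$$
By successive conditioning, the $k$-th term has $L^2$ norm at most $M(26\tau/\varrho)^k$. Its mean is the $k$-th Taylor term of $F(x)$. This proves unbiasedness and bounds the terms with $k\ge2$. Moving the base point of the linear part from $\tilde x$ to $x$ costs another $CM(\tau/\varrho)^2$. ∎

This gives a probe for the relative pose of two relays at distance at most $4$. Choose two stations at least $1/2$ apart, at distances between $1/2$ and $8$ from both relays. Draw $\nu$ in advance. At each station, collect a pilot and $\nu$ batches of a large constant number of converted packets. The formulas of Fact 1 are analytic in the real coordinates, so Lemma 5 applies. Their value does not depend on the chosen stations.

Any fixed accuracy thus costs $O(L^2)$ expected actions. Yaws are treated as real numbers, with the lift fixed by the first recorded estimate.

### B. Recursive Construction

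A *beam of length* $\ell$ is launched from a root relay, in a direction specified in that relay's frame. Use coordinates with the root at $0$ and that direction along the positive real axis. A beam is a set of relays containing a trail from the root, called its *spine*, with the following properties.

- **(B1)** All its relays lie in $\mathbb D(0,2\ell)$. The spine stays within $\ell^{1/2+2\epsilon}$ of the real axis and ends within that distance of the point $\ell$.
- **(B2)** Call any relay within distance $4$ of a spine relay a *mark*. After an initial registration, a mark with position $z$ and yaw $\psi$ has a probe for $\operatorname{Re}z$ with error $\sqrt\ell$. It also has probes for $\operatorname{Im}z/\ell$ and $\psi$ with error $\ell^{-1/2+\epsilon}$.

These probes start and end at the root. For large $\ell$, set $N=\lceil\ell^{\epsilon/4}\rceil$ and $\lambda=\ell/N$. The nominal strip has vertices
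$$
z^\circ_{2k}=k\lambda\quad(0\le k\le N),\qquad
z^\circ_{2k+1}=k\lambda+\lambda e^{\mathrm i\pi/3}\quad(0\le k<N).
$$

**Algorithm 1 (Building a beam of length $\ell$).**

1. Let $z_0$ be the root. Build a beam of length $\lambda$ toward $z_1^\circ$, and let $z_1$ be its last spine relay.
2. For $j=2,\ldots,2N$:
   - Estimate the poses of $z_{j-2}$ and $z_{j-1}$ by composing pilots along the beams already built.
   - From each of these two relays, build a beam of length $2\lambda$ aimed at $z_j^\circ$.
   - Walk along the spine from $z_{j-2}$, scanning around each relay. Let $z_j$ be the first whose estimated distance to a relay of the other spine is at most $3$. Register it as a mark of both beams.
3. Form the new spine from the portions of the spines joining $z_0,z_2,\ldots,z_{2N}$.

**Proposition 2 (Beams at near-linear cost).** There is a constant $K_0$ such that, for $100\le\ell\le2D$, a beam of length $\ell$ can be built from an isolated root in expected time at most $\ell L^{K_0}$ in the conditioned process.

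*Proof.* First let $\ell\le\ell_0$, where $\ell_0$ is a large constant. Drop relays within $1/5$ of the points $k\ell/\lceil\ell\rceil$, steering with sufficiently accurate pilots of consecutive relative poses. The pose of a mark is an analytic function of boundedly many relative poses. Lemma 5 and a constant amount of averaging give (B2). For $\ell>\ell_0$, use Algorithm 1 and induction.

*Geometry.* Put $\theta=\lambda^{-1/2+\epsilon}$ and $b=\lambda^{1/2+2\epsilon}$. Composing at most $2N$ pilots gives yaw error $CN\theta$ and position error $CN^2\theta\lambda\le Cb$. Both axes in step 2 therefore pass within $Cb$ of $z_j^\circ$.

As long as the earlier vertices are within $o(\lambda)$ of their nominal positions, these axes meet near their midpoints at an angle close to $\pi/3$. The two strips allowed by (B1) intersect in a parallelogram. The polygonal spines cross it between different pairs of opposite sides, so they intersect. Hence some two of their relays are within distance $2$, and the search in step 2 succeeds.

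The relay found is within $Cb$ of both axes, so $|z_j-z_j^\circ|\le Cb$. This constant does not grow with $j$, because each launch uses the estimated pose of its own root. For large $\ell_0$ we have $Cb\le\ell^{1/2+2\epsilon}$ and $5\lambda\le\ell$. This proves (B1).

*The pose formula.* For each edge $e$ of the strip, let $y_e$ be the position of its later vertex in the frame of the corresponding sub-beam. The lengths $|y_e|$, together with $z_1=e^{\mathrm i\pi/3}y_{(0,1)}$, determine all vertices by triangulation.

A mark of the new beam is a mark of some sub-beam $e_*=(2k,2k+2)$. Let $(y_*,\psi_*)$ be its pose in that sub-beam. Its pose in the new beam is
$$
z=z_{2k}+e^{\mathrm i\varphi}y_*,\qquad\psi=\psi_*+\varphi,\qquad
\varphi=\arg(z_{2k+2}-z_{2k})-\arg y_{e_*}. \tag{15}
$$
Measure lengths in units of $\lambda$, and regard (15) as a function $F$ of its $O(N)$ real inputs $x$. Let $x^\circ$ be the input with every $y_e=1$ and $\operatorname{Im}y_*=0$, leaving $\operatorname{Re}y_*$ and $\psi_*$ unchanged. Then $|x-x^\circ|_\infty\le Cb/\lambda$.

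The angles of a nearly equilateral triangle are analytic in its sides. Each edge direction is a signed sum of $O(N)$ such angles. Thus $F$ is holomorphic on a polydisc of radius $c/N$ about $x^\circ$ and varies there by at most $CN$.

Its derivative at $x^\circ$ has two properties.

1. The variation of $\operatorname{Re}z$ is the sum of the variations of $\operatorname{Re}y_*$ and of $\operatorname{Re}y_e$ over the first $k$ bottom edges. Rotations have no longitudinal effect, since the bottom side is straight.
2. Apart from the real parts of the $y$'s, only four inputs have nonzero derivative: $\operatorname{Im}y_{(0,1)}$, $\operatorname{Im}y_{e_*}$, $\operatorname{Im}y_*$ and $\psi_*$. Their coefficients in $\operatorname{Im}z/N$ and in $\psi$ are bounded by $C$.

*The probes.* To probe $x$, use a separate call for each input, and average $N$ calls for each of the four exceptional inputs. The sup-norm error is at most $\tau=C\sqrt N\theta$. Pilots are obtained during construction and registration. Apply Lemma 5. Its remainder, together with the error from replacing $DF(x)$ by $DF(x^\circ)$, is at most
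$$
CN^3(\tau+b/\lambda)\tau\le CN^4\lambda^{-1+3\epsilon}\le C\lambda^{-1/2}.
$$

Return to the original units. By property 1, the linear error in $\operatorname{Re}z$ is a sum of at most $N$ martingale differences, each of variance at most $2\lambda$. The total error is therefore at most $C\sqrt\ell$. By property 2 and the bound $\|DF(x^\circ)\|\le CN^2$, the errors in $\operatorname{Im}z/\ell$ and $\psi$ are at most
$$
CN^{5/2}\lambda^{-1/2}+C\theta/\sqrt N
=C\ell^{-1/2}(N^3+\lambda^\epsilon)\le C\ell^{-1/2+\epsilon}.
$$
Averaging a constant number of calls removes the factors $C$ and proves (B2).

*Cost.* Since $2\lambda\le\ell^{1-\epsilon/5}$, the recursion has depth $J=O(\log\log D)$. A probe, or a walk along the spine, uses $O(N)$ probes and walks of sub-beams in expectation. It therefore takes at most $C^{J+1}\ell L^2$ expected actions.

Registering a mark requires one registration in a sub-beam and $O(L^2)$ probes of it. Building a beam requires $O(N)$ sub-beams and registrations, and $O(NL^2)$ probes and walks of sub-beams. After enlarging $C$, the expected total is at most $C^{J+1}\ell L^4$ actions.

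Finally, by (B1), a disc of radius $r_{\max}$ meets only boundedly many sub-beams of any beam. It contains at most $C^{J+1}$ relays, which bounds the duration of a scan. Since $C^J\le L^{O(1)}$, the claim follows. ∎

**Theorem 2 (Near-linear target seeking).** In the model of Section II, for every $\gamma>1/2$ there is a constant $K$ with the following property. For a target at range $D$, some policy stops within $D(\log D)^K$ slots and ends within distance $D^\gamma$ of the target with probability tending to one as $D\to\infty$. The convergence is uniform over target directions and yaw offsets.

*Proof.* Choose $\epsilon$ with $1/2+2\epsilon<\gamma$. Make one unit move and average $D$ converted target packets. This estimates the target $p$ in the home frame with root-mean-square error $O(\sqrt D)$. Thus $|\hat p-p|\le D^{1/2+\epsilon}$ with probability tending to one.

Build a beam of length $|\hat p|$ toward $\hat p$ and walk to its end. By (B1), the final error is $O(D^{1/2+2\epsilon})$. By Proposition 2 and Markov's inequality, the deadline $D(\log D)^{K_0+1}$ is met with probability tending to one. Stop at that deadline in any case. The coupling of Section IV-A transfers the conclusion to the real process. ∎

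**Corollary 1 (Seeking time).** In the model of Section II, the bounds (1) hold for all large $D$.

*Proof.* Theorem 2 gives the upper bound. A policy that ends within $D/2$ of the target with probability at least $1/2$ has expected displacement at least $D/4$, and it needs $T\ge D/4$. Theorem 1 then gives $T\ge(D/4)(\log(D/4))^c$. Decreasing $c$ absorbs the constants. ∎

## V. Conclusion

Two-view calibration transfers a frame between neighboring relays. For the planar model with smooth noise, bounded sensing range and one packet per slot, this paper showed that carrying the frame over a distance $D$ takes time $D(\log D)^{\Theta(1)}$. Every policy loses a fixed fraction of its expected coarse length between resolutions $w$ and $w^{401}$, until that length is already sublinear. A hierarchy of triangulated trails pays only a constant factor over each comparable range.

The exponents in (1) do not match, and the constants are not intended for practical design. Open problems include the exact exponent, detection with a sharp range cutoff, and three-dimensional motion, where trails need not cross.
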